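\documentclass{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\y}{\bm{y}}
\newcommand{\rr}{\bm{r}}
\newcommand{\X}{\bm{X}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\one}{\bm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tot}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sinc}{sinc}

\title{A phase transition in the waiting time tail of a light-tailed
polling model with retrials and glue periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the tail asymptotics of the stationary waiting time in a cyclic
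polling model with Poisson arrivals, exponential retrial times and deterministic
glue periods. The service and switch-over times have moment generating functions
with open domains, and the service times do not lie on a common lattice. Each
station turns out to have an explicit threshold load $\rho_c\in[0,1)$. Below the
threshold, the tail is asymptotically exponential. Above it, the tail is
asymptotic to a multiple of $x^{-5/6}\exp(-\theta_*x-\gamma x^{1/3})$. At the
threshold, it is asymptotic to a multiple of $x^{-(1+\alpha)/2}e^{-\theta_*x}$,
where $\alpha$ is the shape parameter of the heavy traffic gamma limit of an
exponentially tilted system. We also obtain the scaling function of the
transition, for loads within $O(x^{-1/2})$ of a positive threshold. All exponents
are explicit, for any number of stations.
\end{abstract}
\numberwithin{equation}{section}

\section{Introduction}

In a polling model, several queues share one server, who attends to them in
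turn. A survey of the theory and its applications is given by Borst and Boxma
\cite{BB}. The most tractable of these models are those in which the queue
lengths at suitable embedded time points form a multitype branching process
with immigration, see Resing \cite{Resing}.

Boxma and Resing \cite{BR} added \emph{retrials} and \emph{glue periods} to this
framework in order to describe optical switches. A customer can enter the queue
of a station only during a short window that precedes each visit of the server.
At all other times it circulates in an orbit. Abidini, Boxma and Resing
\cite{ABR} found the branching structure for any number of stations. Abidini et
al.\ \cite{ABKKR} studied moments and mean waiting times for random glue
periods. Abidini, Dorsman and Resing \cite{ADR} proved that the scaled queue
lengths have a gamma limit in heavy traffic, described by two constants $\delta$
and $\alpha$. They also pointed out that the usual passage from queue lengths to
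waiting times is not available, because customers overtake each other.

In this paper we ask how likely a very long wait is, at a given load. A long
wait can consist of many missed glue periods separated by short cycles, or of
fewer missed glue periods separated by long cycles. We show that the balance
changes abruptly at a threshold load $\rho_c\in[0,1)$. Consider the model of
\cite{ADR}. Assume that the moment generating functions of the service and
switch-over times have open domains, and that the service times do not lie on a
common lattice. Then the waiting time $W$ at a given station satisfies, as
$x\to\infty$,
\begin{equation}\label{eq:summary}
\PP(W>x)\sim
\begin{cases}
K_1\,e^{-\theta_0x}, & 0<\rho<\rho_c,\\
K_2'\,x^{-(1+\alpha)/2}\,e^{-\theta_*x}, & 0<\rho=\rho_c,\\
K_3\,x^{-5/6}\,e^{-\theta_*x-\gamma x^{1/3}}, & \rho_c<\rho<1 .
\end{cases}
\end{equation}
We give formulas for $\rho_c$, $\theta_0$, $\theta_*$, $\alpha$ and $\gamma$.
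The prefactors are proved to be finite and positive, but are not found in closed
form. We also determine the tail in the window $\rho=\rho_c+h/\sqrt{x}$. Although
the load stays away from one, the last two lines of \eqref{eq:summary} are
governed by the heavy traffic constants of \cite{ADR}, evaluated for an
exponentially tilted system of load one.

To our knowledge, the waiting time tail of this model has not been determined
before, even on a logarithmic scale. For polling models without retrials, tails
were computed numerically by Choudhury and Whitt \cite{CW}, and Duffield
\cite{Duffield} expressed their exponents through the fixed points of the
branching recursion. For the ordinary $M/G/1$ retrial queue, Kim, Kim and Kim
\cite{KKK} treated regularly varying service times. The form of the third line
of \eqref{eq:summary} is familiar from the $M/M/1$ queue with random order of
service, where it is due to Pollaczek \cite{Pollaczek} and Flatto \cite{Flatto}.
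It carries over to $M/M/1$ processor sharing \cite{BBMN}; see \cite{MZ,ZK} for
processor sharing with other service times. It also occurs for plane trees with
an exponential height penalty, see Durhuus and \"Unel \cite{DU} and
Addario-Berry et al.\ \cite{ACMU}. In the $M/M/1$ queue this form holds at every
load, so there is no threshold. Moreover, the results for that queue and for
plane trees start from explicit formulas, which our model lacks.

Instead, we follow the iterates of an $N$-dimensional analytic map close to a
parameter value at which two of its fixed points merge. The coordinate in which
these iterates move at almost constant speed comes from complex dynamics, see
Shishikura \cite{Shishikura} and Bedford, Smillie and Ueda \cite{BSU}. Estimating
iterates in a sector of the parameter plane goes back to the work of Flajolet
and Odlyzko \cite{FO} on the height of trees. We prove all the estimates of this
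kind that we use.

Section 2 contains two tools for inverting transforms. Section 3 describes the
model and expresses the waiting time through the iterated map. Sections 4, 5 and
6 treat loads below, near and above the threshold. Section 7 applies the results
to the choice of glue periods and to a numerical example.

\section{Tauberian and local limit theorems}

Throughout, $C$ and $c$ denote positive constants that may change from line to
line. Our first tool is the Wiener--Ikehara theorem, see
\cite[Chapter III.4]{Korevaar}.

\begin{theorem}\label{thm:WI}
Let $V$ be a measure on $[0,\infty)$ whose Laplace transform $\tilde V(z)$
converges for $\re z>1$. If $\tilde V(z)-a/(z-1)$ extends continuously to
$\re z\ge1$, then $e^{-x}V([0,x])\to a$ as $x\to\infty$.
\end{theorem}

The second tool is the smoothing argument of Stone \cite{Stone}, in the form
used by Breiman \cite[Chapter 10]{Breiman}. For a finite measure $\mu$ on
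$[0,\infty)$, write
\[
\varphi(t)=\int e^{\ii ty}\mu(dy),\qquad
I_\theta(\mu,x)=\int_{(x,\infty)}(y-x)e^{-\theta(y-x)}\mu(dy).
\]

\begin{lemma}\label{lem:llt}
Fix $t_0>0$.
\begin{itemize}
\item[(a)] We have $I_\theta(\mu,x)\le C\int_{-t_0}^{t_0}|\varphi(t)|\,dt$, where
$C$ depends only on $t_0$ and on a positive lower bound for $\theta$.
\item[(b)] Let $\mu_n$ have transform $\varphi_n$, and let $a_n\to\infty$.
Suppose that the functions $\varphi_n(t/a_n)1[|t|\le t_0a_n]$ are dominated by an
integrable function and converge pointwise to $\varphi(t)$. Suppose also that
$a_n\sup_{t_0\le|t|\le t_1}|\varphi_n(t)|\to0$ for every $t_1>t_0$. If
$x_n/a_n\to v>0$ and $\theta_n\to\theta>0$, then
\[
a_nI_{\theta_n}(\mu_n,x_n)\to\frac{1}{\theta^2}\cdot
\frac1{2\pi}\int e^{-\ii tv}\varphi(t)\,dt .
\]
The limit is unchanged if a factor $x_n/y$ is inserted in the integral defining
$I$.
\end{itemize}
\end{lemma}

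\begin{proof}
Let $k$ be a strictly positive, continuous, integrable function whose Fourier
transform vanishes outside $[-t_0,t_0]$. A sum of two Fej\'er kernels without
common zeros will do. Parseval's formula for $\int k(y-x)\mu(dy)$ shows that each
unit interval has mass at most $C\int_{-t_0}^{t_0}|\varphi|$. This gives (a).

For (b), let $f=\frac1{2\pi}\int e^{-\ii tv}\varphi(t)dt$. Parseval's formula and
dominated convergence give, for every real $\lambda$,
\[
a_n\int k(y-x_n)e^{\ii\lambda(y-x_n)}\mu_n(dy)\to f\int k(y)e^{\ii\lambda y}dy .
\]
By L\'evy's continuity theorem and the positivity of $k$, the measures
$a_n\mu_n(x_n+\cdot)$ converge vaguely to $f$ times Lebesgue measure. Their
masses on unit intervals are uniformly bounded, and both claims follow. \qed
\end{proof}

\section{Polling model with retrials and glue periods}

\subsection{Model description}

There are $N\ge1$ stations, visited in cyclic order. Type-$i$ customers arrive in
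a Poisson stream of rate $\lambda_i>0$ and have service times distributed as
$B_i$, with $\E[B_i]>0$. At station $i$ the server first waits during a glue
period of fixed length $G_i>0$. A type-$i$ customer who arrives or retries during
this period sticks. At any other time it enters the orbit and retries after an
exponential time with rate $\nu_i>0$. After the glue period, the server serves the
customers who have stuck, in the order in which they did so. It then moves to the
next station, which takes a time distributed as $S_i\ge0$. All these random
variables are independent.

We write $q_i=e^{-\nu_iG_i}$ and $p_i=1-q_i$. The load is
$\rho=\sum_i\lambda_i\E[B_i]\in(0,1)$. We vary it by putting
$\lambda_i=\rho\hat\lambda_i$ with $\hat\lambda_i$ fixed. The following
assumptions are in force in the rest of the paper.
\begin{itemize}
\item[(A1)] For each of the variables $B_i$ and $S_i$, the set of real points at
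which its moment generating function is finite is open.
\item[(A2)] There is no $d>0$ such that $B_i\in d\mathbb{Z}$ almost surely for all
$i$.
\end{itemize}
Assumption (A1) holds, for example, for bounded, gamma and phase-type
distributions.

Let $W$ be the stationary waiting time of a type-$1$ customer, from its first
arrival to the start of its service. Other stations are covered by renumbering.
Define
\[
\psi_i(s)=\lambda_i\big(\E[e^{sB_i}]-1\big),\qquad
\psi(s)=\sum_{i=1}^N\psi_i(s),\qquad
R(s)=\sum_{i=1}^N\big(sG_i+\log\E[e^{sS_i}]\big).
\]
By (A1), there are unique positive numbers $\eta$ and $\eta_c$ with
\[
\psi'(\eta)=1\qquad\text{and}\qquad R(\eta_c)=\nu_1G_1 .
\]
The number $\eta_c$ does not depend on $\rho$, and $\eta_c\le\nu_1$. We put
\begin{equation}\label{eq:threshold}
\theta_*=\eta-\psi(\eta)=\max_s\,\big(s-\psi(s)\big),\qquad
\rho_c=\Big(\sum_{i=1}^N\hat\lambda_i\E[B_ie^{\eta_cB_i}]\Big)^{-1}\in[0,1).
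\end{equation}
Thus $\rho<\rho_c$, $\rho=\rho_c$ and $\rho>\rho_c$ correspond to $\eta>\eta_c$,
$\eta=\eta_c$ and $\eta<\eta_c$, respectively. Whenever $R(\eta)<\infty$, we also
put $\rho_i^*=\psi_i'(\eta)$, $\sigma^2=\psi''(\eta)$ and
\begin{equation}\label{eq:constants}
\delta=\sum_{i=1}^N\rho_i^*\Big(\frac{q_i}{p_i}+\sum_{j=i}^N\rho_j^*\Big),\qquad
\alpha=\frac{2R'(\eta)\delta}{\sigma^2},\qquad
\beta=\frac{\sigma^2}{2\delta^2},\qquad
\kappa=\nu_1G_1-R(\eta).
\end{equation}
Finally, we call $s>0$ \emph{admissible} if $\psi(s)<s$ and $R(s)<\infty$. The
admissible numbers form an open interval that contains $(0,\min(\eta,\eta_c)]$.

\subsection{Relation with multitype branching processes}

A cycle runs from the start of a glue period of station $1$ to the start of the
next one. Let $\X(n)$ be the vector of numbers of customers after $n$ cycles, and
let $\cC_n$ be the length of cycle $n$. The chain $\X(n)$ is an ergodic branching
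process with immigration \cite{ABR}. We take it to be stationary, so that
$\E[\cC_1]=R'(0)/(1-\rho)$.

For $\xi\in[0,G_1]$ and $n\ge0$, consider the customers who stick during the
first $\xi$ time units of cycle $n+1$. Let $T_n=T_n(\xi)$ be the sum of
$\cC_1+\dots+\cC_n+G_1$ and their service times. We will study
\[
M_n(\theta)=\E[e^{\theta T_n}]\qquad\text{and}\qquad
U_\xi(x)=\sum_{n\ge0}q_1^n\,\E[(T_n-x)^+].
\]
Except when we integrate over it, $\xi$ is fixed, and constants may depend on it.

For $\y\in\mathbb{C}^N$, write $\tot{\y}=\sum_jy_j$ and
$\y^{[\X]}=\prod_j(1+y_j/\lambda_j)^{X_j}$, and let $\Phi(\y)=\E[\y^{[\X(0)]}]$.
Let $\bpsi=(\psi_1,\dots,\psi_N)$, and let $\one_i$ be the $i$th unit vector.
Inequalities between vectors are componentwise. Given $\theta$, put
$s=\theta+\tot{\y}$ and
\[
H_i(\y)=\y+p_i\big(\psi_i(s)-y_i\big)\one_i,\qquad
g_i(\y)=e^{G_i(s+\psi_i(s)-y_i)}\,\E[e^{sS_i}].
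\]
Suppose that the glue period, visit and switch-over of station $i$ take a total
time $T$ and change the state from $\X$ to $\X'$. Then
\[
\E\big[e^{\theta T}\y^{[\X']}\,\big|\,\X\big]=g_i(\y)\,H_i(\y)^{[\X]}.
\]
Indeed, a service or switch-over of length $t$, together with the arrivals during
it, contributes a factor $e^{st}$. Each type-$i$ customer in $\X$ is served with
probability $p_i$, and all type-$i$ arrivals during the glue period are served.

For a whole cycle, the same identity holds with $H=H_1\circ\dots\circ H_N$ and
$g=\prod_ig_i\circ H_{i+1}\circ\dots\circ H_N$. For $\theta=0$ this is the
branching relation of \cite{ABR}. Define the \emph{iterates}
\[
\y_0=(1-e^{-\nu_1\xi})\psi_1(\theta)\one_1,\qquad \y_{k+1}=H(\y_k),\qquad
s_k=\theta+\tot{\y_k}.
\]
Repeated conditioning gives
\begin{equation}\label{eq:product}
M_n(\theta)=\Pi_n(\theta)\,\Phi(\y_n),\qquad\text{where}\quad
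\Pi_n(\theta)=e^{\theta G_1+\xi\psi_1(\theta)}\prod_{k=0}^{n-1}g(\y_k).
\end{equation}
If the right-hand side is finite at a real point $\theta$, then
\eqref{eq:product} holds in the closed half-plane to the left of that point. Elsewhere
we use $M_n$ to denote the right-hand side, wherever that is defined. Both
factors are moment generating functions of nonnegative random variables. The
first belongs to $T_n$ for a system that starts empty. The second belongs to the
part of $T_n$ spent on the initial customers and their descendants.

We record three properties of the map $H$.
\begin{itemize}
\item[(P1)] In terms of $s$ and the residual $\rr=\bpsi(s)-\y$, the map $H_i$
reads
\begin{equation}\label{eq:residual}
s'=s+p_ir_i,\qquad \rr'=\rr-p_ir_i\one_i+\bpsi(s')-\bpsi(s).
\end{equation}
For real $\theta>0$ the initial residual is strictly positive. Hence all
residuals are strictly positive, and the iterates increase under every $H_i$.
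Also, $H$ is increasing in $\theta$ and $\y$.
\item[(P2)] Each coordinate is updated once per cycle. So the fixed points of $H$
are the vectors $\bpsi(s)$ with $s-\psi(s)=\theta$, and there $g=e^{R(s)}$. If
$0<s\le\eta$ and $\theta=s-\psi(s)$, then $\y_0\le\bpsi(s)$. Since $s-\psi(s)$ is
strictly increasing up to $\eta$, it follows that $\y_k\uparrow\bpsi(s)$.
\item[(P3)] If $0\le s<\eta$, the fixed point $\bpsi(s)$ is attracting. Indeed,
the Jacobian of $H_i$ there is nonnegative. Applied to the positive vector
$\bpsi'(s)$, it multiplies entry $i$ by $q_i+p_i\psi'(s)<1$ and fixes the other
entries. So $H$ is a local contraction in a weighted maximum norm.
\end{itemize}

\begin{lemma}\label{lem:Phi}
If $s$ is admissible, then near $\bpsi(s)$ the function $\Phi(\y)$ is finite,
analytic in $\y$ and jointly continuous in $(\y,\rho)$.
\end{lemma}

\begin{proof}
Take $\theta=0$. Since $\psi(s)<s$, we have $H(\bpsi(s))\le\bpsi(s)$. So
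$H^k(\bpsi(s))$ decreases to a fixed point, which is $\bm0$ by (P2). By (P3),
$H^k(\y)\to\bm0$ geometrically, uniformly for $\y$ near $\bpsi(s)$ and under
small changes of $\rho$. Hence $\prod_{k<n}g(H^k(\y))$ converges uniformly there.
This product is the generating function of the state after $n$ cycles from an
empty start. It is also bounded at a slightly larger admissible $s$, so uniform
integrability identifies the limit as $\Phi(\y)$. \qed
\end{proof}

The next lemma deals with overtaking. It rests on the fact that a customer has no
influence on the server until its own service starts.

\begin{lemma}\label{lem:reduction}
For every admissible $s$, locally uniformly in $\rho$,
\begin{equation}\label{eq:reduction}
\PP(W>x)=\frac1{\E[\cC_1]}\int_0^{G_1}\nu_1e^{-\nu_1\xi}
\Big(q_1^{-1}U_\xi(x+G_1)-U_\xi(x)\Big)d\xi+O(e^{-sx}).
\end{equation}
\end{lemma}

\begin{proof}
Since arrivals are Poisson, we may add a tagged customer to the stationary system
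at an arbitrary time. Suppose that it arrives at time $t\in(G_1,\cC_1)$ of cycle
$1$. The amount of glue time of station $1$ that passes before it sticks is
exponential with rate $\nu_1$, independently of the rest of the system. This
amount equals $(n-1)G_1+\xi$ with density $\nu_1q_1^{n-1}e^{-\nu_1\xi}$, and then
the waiting time is $T_n(\xi)-t$. Now
\[
\int_{G_1}^{\cC_1}1[T_n-t>x]\,dt=(T_n-G_1-x)^+-(T_n-\cC_1-x)^+,
\]
and $T_n-\cC_1$ is distributed as $T_{n-1}$. We take expectations, sum over
$n\ge1$, integrate over $\xi$ and divide by $\E[\cC_1]$. This gives the integral
in \eqref{eq:reduction}, apart from the term $n=0$ of $U_\xi(x+G_1)$.

A customer who arrives at a time $t\le G_1$ waits at most $T_0(G_1)$. Both its
contribution and the omitted term are $O(e^{-sx})$, because $M_0(s)<\infty$ by
Lemma \ref{lem:Phi}. \qed
\end{proof}

We will use Lemma \ref{lem:reduction} as follows. Let $x\to\infty$, with $\rho$
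fixed or convergent. Suppose that $L(x)=e^{-\theta x+o(x)}$ with
$0<\theta<\min(\eta,\eta_c)$, and that
\[
U_\xi(x+y)/L(x)\to K(\xi)e^{-\theta y}\qquad\text{for all $\xi$ and for }
y\in\{0,G_1\},
\]
where $0<K(\xi)<\infty$. As $U_\xi$ increases with $\xi$, dominated convergence
gives
\begin{equation}\label{eq:transfer}
\frac{\PP(W>x)}{L(x)}\to\frac{e^{(\nu_1-\theta)G_1}-1}{\E[\cC_1]}
\int_0^{G_1}\nu_1e^{-\nu_1\xi}K(\xi)\,d\xi\in(0,\infty).
\end{equation}
The limit is positive because $\theta<\eta_c\le\nu_1$. It therefore suffices to
find the asymptotics of $U_\xi$. For this we need a bound away from the real
axis.

\begin{lemma}\label{lem:away}
Let $\bar s$ be admissible and let $0<t_0<t_1$. There is $c>0$, locally uniform
in $\rho$, such that
\[
|M_n(\theta+\ii t)|\le e^{-cn}M_n(\theta)
\]
whenever $\theta>0$, $s_n(\theta)\le\bar s$ and $t_0\le|t|\le t_1$.
\end{lemma}

\begin{proof}
By (P1) we have $\y_n\le\bpsi(\bar s)$, so $M_n(\theta)<\infty$. Let $(\y,s)$ and
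$(\tilde\y,\tilde s)$ be the values just before an application of $H_i$, for the
parameters $\theta$ and $\theta+\ii t$ respectively. By induction,
$|\lambda_j+\tilde y_j|\le\lambda_j+y_j$ for all $j$, and so
$\re\tilde s\le s\le\bar s$. Each factor in \eqref{eq:product} is thus bounded in
modulus by its real counterpart. For the factor $g_i$ the ratio is at most
$e^{-G_id_i}$, where $d_i=\psi_i(s)-\re\psi_i(\tilde s)\ge0$.

If $d_i=0$, then $\re\tilde s=s$ and $B_i\im\tilde s\in2\pi\mathbb{Z}$ almost
surely. The first equality forces $\tilde\y=\y$, so that $\im\tilde s=t$. By
(A2), this cannot happen for all $i$. Hence $\sum_iG_id_i$ is a strictly positive
continuous function of $\rho$, $\theta$, $t$ and the $N$ pairs $(\y,\tilde\y)$ of
one cycle. The stated constraints, together with $\y\ge\bm0$ and
$0\le\theta\le\bar s$, confine these variables to a compact set. So each cycle
contributes a factor of at most $e^{-c}$. \qed
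\end{proof}

\section{Tail analysis: loads below the threshold}

Below the threshold, the relevant fixed point of $H$ is attracting, and the tail
is determined by a simple pole.

\begin{theorem}\label{thm:below}
Assume (A1) and (A2), and let $0<\rho<\rho_c$. There is $K_1\in(0,\infty)$ such
that
\[
\PP(W>x)\sim K_1e^{-\theta_0x}\quad\text{as }x\to\infty,\qquad
\text{where}\quad\theta_0=\eta_c-\psi(\eta_c)<\theta_* .
\]
\end{theorem}

\begin{proof}
Since $\psi'(\eta_c)<1$, the equation $s-\psi(s)=\theta$ has an analytic solution
$s(\theta)$ near $\theta_0$ with $s(\theta_0)=\eta_c$. By (P2) and (P3),
$\y_k\to\bpsi(s(\theta))$ geometrically, uniformly in a complex neighbourhood of
$\theta_0$. Hence, for some $\vartheta<1$,
\[
M_n(\theta)=e^{nR(s(\theta))}\big(m(\theta)+O(\vartheta^n)\big),
\]
where $m$ is analytic and $m(\theta_0)>0$. As $q_1e^{R(\eta_c)}=1$, the series
$\sum_nq_1^nM_n(\theta)$ converges for $\re\theta<\theta_0$. Near $\theta_0$ it
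equals $a/(\theta_0-\theta)$ plus an analytic function, where
\[
a=m(\theta_0)\,\frac{1-\psi'(\eta_c)}{R'(\eta_c)}>0 .
\]
By Lemma \ref{lem:away}, it converges uniformly near each point $\theta_0+\ii t$
with $t\ne0$.

Theorem \ref{thm:WI} therefore applies to
$V(dy)=e^{(\theta_0+1)y}\sum_nq_1^n\PP(T_n\in dy)$, and gives $V([0,x])\sim ae^x$.
Integration by parts yields
\[
U_\xi(x)=\int_{(x,\infty)}(y-x)e^{-(\theta_0+1)y}V(dy)\sim
a\,\theta_0^{-2}e^{-\theta_0x}.
\]
The theorem follows from \eqref{eq:transfer}. \qed
\end{proof}

\section{Tail analysis: loads near the threshold}

For $\rho\ge\rho_c$ we need $M_n(\theta)$ near $\theta_*$, where two fixed points
of $H$ merge. Fix a load $\rho^\circ\ge\rho_c$ in $(0,1)$. In Section
\ref{sec:prelim}, the load $\rho$ ranges over a small neighbourhood of
$\rho^\circ$, and all estimates are uniform in it.

\subsection{Preliminary results and lemmas}\label{sec:prelim}

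We replace $\theta$ and $s$ by variables $w$ and $u$, defined by
\[
w^2=\beta(\theta-\theta_*),\qquad u(s)^2=\beta\big(\theta_*+\psi(s)-s\big).
\]
Here $u$ is the analytic root near $\eta$ with $u'(\eta)=\beta\delta>0$. The sign
of $w$ plays no role. When $s_k$ is near $\eta$, write
\[
u_k=u(s_k),\qquad \Delta_k=u_k^2+w^2=\beta\tot{\rr_k},\qquad
\chi_k=|u_k|^2+|w|^2 .
\]
The first lemma reduces the $N$-dimensional iteration to a scalar one. It is
essential that the error in \eqref{eq:scalar} carries the factor $\Delta_k$.

\begin{lemma}\label{lem:scalar}
There are a real number $b$ and an analytic vector function $\bom(s)$, both
continuous in $\rho$, with the following property. For every small enough
$\bar u>0$ there is $k_0$ such that $|u_{k_0}|<\bar u$ for all small complex $w$.
Moreover, if $k\ge k_0$ and
\begin{equation}\label{eq:hyp}
|u_j|\le\bar u\qquad\text{for }k_0\le j\le k,
\end{equation}
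then $u_{k+1}$ is defined, $\Delta_k\neq0$, and
\begin{align}
u_{k+1}-u_k&=\Delta_k\big(1+(b+1)u_k+O(\chi_k)\big),\label{eq:scalar}\\
\log g(\y_k)&=R(\eta)+\alpha u_k+O(\chi_k),\label{eq:weight}\\
\y_k&=\bpsi(s_k)-\beta^{-1}\Delta_k\,\bom(s_k)+O(|\Delta_k|^2).\label{eq:slave}
\end{align}
For $w=0$ we have $u_k\uparrow0$ and $ku_k\to-1$.
\end{lemma}

\begin{proof}
By \eqref{eq:residual}, one cycle acts as
\[
s'=s+\bm\ell(s,\rr)^T\rr,\qquad \rr'=P(s,\rr)\,\rr,
\]
where $\bm\ell$ and $P$ are analytic near $(\eta,\bm0)$ and do not involve
$\theta$. We have
\[
P_*:=P(\eta,\bm0)=P_1\cdots P_N,\qquad P_i=I+p_i(\bm\rho^*-\one_i)\one_i^T .
\]
Each $P_i$ is column-stochastic, with positive diagonal and positive $i$th
column. So $P_*$ is column-stochastic and strictly positive. It is therefore a
strict $\ell^1$-contraction on the complex vectors with sum zero. Let $\bom(s)$ be
the analytic eigenvector of $P(s,\bm0)$ that continues the Perron vector of
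$P_*$, with $\tot{\bom(s)}=1$.

\emph{The direction of the residual.} Put $\bom_k=\rr_k/\tot{\rr_k}$. Then
\[
\bom_{k+1}=\frac{P\bom_k}{\tot{P\bom_k}},\qquad
\frac{\Delta_{k+1}}{\Delta_k}=\tot{P\bom_k},\qquad
P=P(s_k,\Delta_k\bom_k/\beta).
\]
When $\Delta_k=0$, the first map fixes $\bom(s_k)$. At
$(s_k,\Delta_k,\bom_k)=(\eta,0,\bom(\eta))$, its derivative in $\bom_k$ is $P_*$
restricted to vectors with sum zero, and $\tot{P\bom_k}=1$. Also
$s_{k+1}-s_k=O(|\Delta_k|)$. Hence there are $\vartheta<\vartheta'<1$ and a
neighbourhood $\mathcal N$ of this point in which
\[
\|\bom_{k+1}-\bom(s_{k+1})\|_1\le\vartheta\|\bom_k-\bom(s_k)\|_1+C|\Delta_k|,
\qquad|\Delta_{k+1}|\ge\vartheta'|\Delta_k| .
\]
In $\mathcal N$, the ratio $x_k=\|\bom_k-\bom(s_k)\|_1/|\Delta_k|$ thus satisfies
$x_{k+1}\le(\vartheta x_k+C)/\vartheta'$. Fix $K_0>C/(\vartheta'-\vartheta)$. Then
$x_k\le K_0$ implies $x_{k+1}\le K_0$. If $\bar u$ and $w$ are small, the
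conditions $|u_k|\le\bar u$ and $x_k\le K_0$ imply that the $k$th point lies in
$\mathcal N$.

It remains to start this induction. For $w=0$ and $\rho=\rho^\circ$, (P1) and
(P2) show that $s_k\uparrow\eta$, that $\rr_k\to\bm0$ and that the $\bom_k$ are
probability vectors. So $\bom_{k+1}=P_*\bom_k+o(1)$, which gives
$\bom_k\to\bom(\eta)$. The iterates eventually stay in $\mathcal N$, and hence
$x_{k_0}<K_0$ and $|u_{k_0}|<\bar u$ for some $k_0$. These strict inequalities
persist for nearby $(w,\rho)$. Therefore \eqref{eq:hyp} implies $x_k\le K_0$,
which is \eqref{eq:slave}.

\emph{The speed.} Apply $P_N,\dots,P_1$ in turn to $\bom(\eta)$. Let $d_i$ be
$p_i$ times the $i$th entry just before $P_i$ is applied. Then
$d=\sum_id_i=\bm\ell(\eta,\bm0)^T\bom(\eta)$. The vector returns to its initial
value, so $d_i=\rho_i^*d$. On the other hand,
$d_i/p_i=\omega_i(\eta)+\rho_i^*\sum_{j>i}d_j$. Summing over $i$ gives
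\[
1=d\sum_i\rho_i^*\Big(\frac1{p_i}-\sum_{j>i}\rho_j^*\Big)=d\,\delta .
\]
By \eqref{eq:slave},
\[
u_{k+1}-u_k=\Delta_k\Big(\beta^{-1}u'(s_k)\,\bm\ell(s_k,\bm0)^T\bom(s_k)
+O(|\Delta_k|)\Big).
\]
The first term in the brackets is an analytic function of $u_k$, real on the real
axis, with value $1$ at $0$. Calling its derivative there $b+1$, we obtain
\eqref{eq:scalar}.

Next, $\log g(\y_k)=R(s_k)+O(\|\rr_k\|_1)$ and $R'(\eta)/u'(\eta)=\alpha$. This
gives \eqref{eq:weight}. Finally, for $w=0$, \eqref{eq:scalar} shows that
$1/u_k-1/u_{k+1}\to1$. \qed
\end{proof}

We fix an admissible $\bar s>\eta$ and take $\bar u$ small. Then \eqref{eq:hyp}
implies that $\Phi(\y_k)$ is bounded and, for real $\theta$, that
$s_k\le\bar s$.

Equation \eqref{eq:scalar} resembles the differential equation
$du/d\tau=u^2+w^2$, which is solved by $u=-w\cot(w\tau)$. We therefore define
$\tau_k$, $Z_k$ and $\Lambda_k$ by
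\[
u_k=-w\cot(w\tau_k),\qquad Z_k=\frac{\sin(w\tau_k)}{w},\qquad
\Lambda_k=\log Z_k,
\]
with the limiting interpretation at $w=0$. Note that $Z_k^{-2}=\Delta_k$. For
$k=k_0$ we take $\tau_k$ close to $-1/u_k$, and the principal logarithm. Later
values are obtained by continuation along the segments $[u_k,u_{k+1}]$. Put
\[
\cE_k=\tau_k+b\Lambda_k-k,\qquad
\cF_k=\log\Pi_k(\theta)-kR(\eta)+\alpha\Lambda_k,
\]
so that
\begin{equation}\label{eq:M}
M_n(\theta)=e^{nR(\eta)}\,e^{\cF_n-\alpha\Lambda_n}\,\Phi(\y_n).
\end{equation}

\begin{lemma}\label{lem:fatou}
Under \eqref{eq:hyp}, these quantities are defined up to index $k+1$, and
\begin{gather*}
\tau_{k+1}-\tau_k=1+bu_k+O(\chi_k),\qquad
\Lambda_{k+1}-\Lambda_k=-u_k+O(\chi_k),\\
\cE_{k+1}-\cE_k=O(\chi_k),\qquad \cF_{k+1}-\cF_k=O(\chi_k).
\end{gather*}
\end{lemma}

\begin{proof}
On $[u_k,u_{k+1}]$ write $u=u_k+\Delta_kt$. By \eqref{eq:scalar}, $t$ runs from
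$0$ to $1+(b+1)u_k+O(\chi_k)$. Moreover,
$u^2+w^2=\Delta_k(1+2u_kt+O(\chi_k))\ne0$. Along the segment,
\[
d\tau=\frac{du}{u^2+w^2}=\big(1-2u_kt+O(\chi_k)\big)dt,\qquad
d\log Z=-u\,d\tau .
\]
Integration gives the first two formulas. The other two follow from these and
\eqref{eq:weight}. \qed
\end{proof}

Call the pair $(n,w)$ \emph{regular} if $n|w|\le3\pi/4$ or $|\im w|\ge|w|/24$.
Write $\sinc z=(\sin z)/z$. We use the branch of $\log\sinc z$ that vanishes at
$0$ and is analytic off the real half-lines $|z|\ge\pi$.

\begin{lemma}\label{lem:regular}
There are $n_0$ and $w_0>0$ such that \eqref{eq:hyp} holds up to $k=n$ for all
regular pairs with $n\ge n_0$ and $|w|\le w_0$. For such pairs,
$\cE_n$ and $\cF_n$ are $O(1+n|w|^2)$, and
\begin{equation}\label{eq:sector}
|M_n(\theta)|\le C\,e^{nR(\eta)}\,n^{-\alpha}e^{-cn|w|}.
\end{equation}
Suppose that $n\to\infty$, $\rho\to\rho^\circ$ and $nw\to\hat w\in\mathbb{C}$
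along regular pairs. Then $\Lambda_n-\log n\to\log\sinc\hat w$, and $\cE_n$ and
$\cF_n$ converge to real numbers $\cE$ and $\cF$ that do not depend on $\hat w$.
Consequently,
\begin{equation}\label{eq:sinc}
n^\alpha e^{-nR(\eta)}M_n(\theta)\to K_\xi\,(\sinc\hat w)^{-\alpha},\qquad
K_\xi=e^{\cF}\Phi(\bpsi(\eta))>0,
\end{equation}
where the limit is evaluated at $\rho^\circ$.
\end{lemma}

\begin{proof}
Suppose that $k\le n$ and $|\tau_k-k|\le k/48$. Then $|w\tau_k|\le4\pi/5$ or
$|\im(w\tau_k)|\ge k|w|/48$. In the second case we use $|\sin z|\ge\sinh|\im z|$
and $|\cot z|\le\coth|\im z|$. In both cases we get, with absolute constants,
\begin{equation}\label{eq:uZ}
|u_k|\le C(k^{-1}+|w|),\qquad |Z_k|\ge c\,k\,e^{ck|w|}.
\end{equation}
If $k\ge k_1$, with $k_1$ large and $w_0$ small, this gives $|u_k|\le\bar u$. By
Lemma \ref{lem:fatou} it also gives $|\tau_{k+1}-\tau_k-1|\le1/48$. So
\eqref{eq:hyp} and the bound $|\tau_k-k|\le k/48$ propagate from $k_1$ to $n$.
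For $w=0$ and $\rho=\rho^\circ$, both hold strictly at a large $k_1$, because
$\tau_k=-1/u_k\sim k$. By continuity they hold at $k_1$ for nearby $(w,\rho)$.

Now $\chi_k\le C(k^{-2}+|w|^2)$, which gives the bounds on $\cE_n$ and $\cF_n$.
Since $|e^{-\alpha\Lambda_n}|=|Z_n|^{-\alpha}$, the bound \eqref{eq:sector} follows
from \eqref{eq:M} and \eqref{eq:uZ} after decreasing $w_0$.

For $w=0$ and $\rho=\rho^\circ$ the $\chi_k$ are summable, so $\cE_k$ has a real
limit $\cE$. In general $\cE_n=\cE_k+O(k^{-1}+n|w|^2)$, and $\cE_k$ is continuous
in $(w,\rho)$ for fixed $k$. Hence $\cE_n\to\cE$, and in the same way
$\cF_n\to\cF$. We have $\Lambda_k=\Log\tau_k+\log\sinc(w\tau_k)$, since this holds
initially and both sides have small increments. So $\Lambda_n=\log n+O(1)$ when
$nw$ is bounded, and $\tau_n=n+\cE_n-b\Lambda_n\sim n$. This gives the limit of
$\Lambda_n-\log n$. Finally, $\y_n\to\bpsi(\eta)$ by \eqref{eq:slave} and
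\eqref{eq:uZ}. \qed
\end{proof}

\subsection{The tail theorem near the threshold}

Let $\Gamma_1,\Gamma_2,\dots$ be independent gamma variables with shape $\alpha$
and rate $1$, and put $\Xi=\sum_k\Gamma_k/(\pi k)^2$. The product formula for the
sine gives
\[
\E[e^{-z\Xi}]=\Big(\frac{\sqrt z}{\sinh\sqrt z}\Big)^{\alpha}.
\]
These laws are studied by Biane, Pitman and Yor \cite{BPY}. Let $f_\alpha$ be the
continuous density of $\Xi$, and define
\[
\Psi_\alpha(h)=\E\big[\Xi^{(\alpha-1)/2}e^{-h/\sqrt{\Xi}}\big]
=2\int_0^\infty e^{-hv}v^{-\alpha-2}f_\alpha(v^{-2})\,dv,\qquad h\in\mathbb{R}.
\]
This function is positive, and the next proof shows that it is finite.

\begin{theorem}\label{thm:window}
Assume (A1), (A2) and $\rho_c>0$. Let $\alpha$ and $\sigma$ be evaluated at
$\rho_c$. There is $K_2\in(0,\infty)$ such that, for every $h\in\mathbb{R}$, the
waiting time at load $\rho=\rho_c+h/\sqrt x$ satisfies
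\[
\PP(W>x)\sim K_2\,\Psi_\alpha\Big(\frac{\alpha h}{\sqrt2\,\sigma\rho_c}\Big)\,
x^{-(1+\alpha)/2}\,e^{-\theta_*(\rho)x}\quad\text{as }x\to\infty .
\]
In particular, at the fixed load $\rho_c$ we have
$\PP(W>x)\sim K_2\Psi_\alpha(0)\,x^{-(1+\alpha)/2}e^{-\theta_*x}$.
\end{theorem}

\begin{proof}
Take $\rho^\circ=\rho_c$. In this proof the constants \eqref{eq:constants} are
evaluated at $\rho$, except in limits. Put $n_x=\sqrt{x/\beta}$. We have
$\kappa=0$ at $\rho_c$, and differentiating $\psi'(\eta)=1$ gives
$d\eta/d\rho=-1/(\rho\sigma^2)$. Hence
\[
\kappa n_x\to h':=\frac{R'(\eta)h}{\rho_c\sigma^2\sqrt\beta}
=\frac{\alpha h}{\sqrt2\,\sigma\rho_c}.
\]
Let $\mu_n(dy)=n^\alpha e^{-nR(\eta)}e^{\theta_*y}\PP(T_n\in dy)$, so that
\begin{equation}\label{eq:term}
q_1^n\,\E[(T_n-x)^+]=e^{-\theta_*x}e^{-\kappa n}n^{-\alpha}
I_{\theta_*}(\mu_n,x).
\end{equation}
The Fourier transform of $\mu_n$ is
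$\varphi_n(t)=n^\alpha e^{-nR(\eta)}M_n(\theta_*+\ii t)$. Here $w^2=\ii\beta t$,
so $(n,w)$ is regular. By \eqref{eq:sector}, $|\varphi_n(t)|\le Ce^{-cn\sqrt{|t|}}$
for $|t|\le t_0$, if $t_0$ is small. Together with \eqref{eq:sinc} and Lemma
\ref{lem:away}, this verifies the conditions of Lemma \ref{lem:llt}(b) with
$a_n=\beta n^2$ and $\varphi(t)=K_\xi\E[e^{\ii t\Xi}]$. Thus
\begin{equation}\label{eq:local}
\beta n^2I_{\theta_*}(\mu_n,x)\to K_\xi\,\theta_*^{-2}f_\alpha(v^{-2})
\qquad\text{if }n/n_x\to v\in(0,\infty).
\end{equation}

To sum over $n$, we need bounds for small and for large $n/n_x$. If
$|\re w^2|\le n^{-2}$, then either $n|w|\le2$ or $|\im w|\ge|w|/2$, so $(n,w)$ is
regular. Cauchy's estimate on discs of radius $1/(\beta n^2)$ therefore gives
$|\varphi_n^{(j)}(t)|\le C_jn^{2j}e^{-cn\sqrt{|t|}}$ for $|t|\le t_0$ and large
$n$. Lemma \ref{lem:llt}(a), applied to $y^j\mu_n(dy)$, yields
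\begin{equation}\label{eq:small}
n^2I_{\theta_*}(\mu_n,x)\le C_j\,(n/n_x)^{2j}.
\end{equation}
Next, fix $A>0$ and apply Lemma \ref{lem:llt}(a) to $e^{-Ay/x}\mu_n(dy)$, with
$\theta=\theta_*-A/x$. Now $w^2=\beta(\ii t-A/x)$, so the pair is again regular.
For large $x$, \eqref{eq:sector} gives
\begin{equation}\label{eq:large}
n^2I_{\theta_*}(\mu_n,x)\le C\,e^{A}\,e^{-c\sqrt A\,n/n_x},
\end{equation}
with $c$ independent of $A$. We choose $2j>\alpha+2$ and $c\sqrt A>|h'|+1$.

Any fixed number of initial terms of $U_\xi(x)$ contributes
$O(e^{-(\theta_*+c)x})$, since each $M_n$ is bounded near $\theta_*$. For the
other terms we use \eqref{eq:term}--\eqref{eq:large} and dominated convergence of
the Riemann sum. The result is
\[
U_\xi(x)\sim\frac{K_\xi}{2\beta\theta_*^2}\,\Psi_\alpha(h')\,n_x^{-\alpha-1}
e^{-\theta_*x}.
\]
The argument also applies to $x+G_1$ at the same load. Since
$\alpha(\rho)-\alpha(\rho_c)=O(x^{-1/2})$, we may evaluate the power of $n_x$ at
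$\rho_c$. The theorem follows from \eqref{eq:transfer}. \qed
\end{proof}

\subsection{Discussion of results: connection with heavy traffic}

Consider the system with arrival rates $\lambda_i\E[e^{\eta B_i}]$, with service
and switch-over distributions exponentially tilted by $\eta$, and with the same
glue periods and retrial rates. Its loads are the numbers $\rho_i^*$, which sum
to one. In the notation of \cite{ADR}, it has $r=R'(\eta)$ and
$b^{(2)}/b^{(1)}=\sigma^2$. So $\delta$ and $\alpha$ in \eqref{eq:constants} are
exactly the constants of the heavy traffic theorem of \cite{ADR} for the tilted
system.

This suggests an intuitive reading of Theorem \ref{thm:window}. Counted in cycles,
the workload of the tilted system behaves like a squared Bessel process of
dimension $2\alpha$. The tagged customer misses about $\sqrt x$ glue periods,
during which the workload rises and returns to a low level. The variable $2\Xi$
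is indeed distributed as the area under a squared Bessel bridge of that dimension
\cite{BPY}.

\section{Tail analysis: loads above the threshold}

We now fix $\rho>\rho_c$, so that $\kappa>0$. The main terms of $U_\xi(x)$ will
have $n$ of order $x^{1/3}$. For these we need $nw$ close to $\pi$, where the
limit in \eqref{eq:sinc} is infinite. We therefore follow the iterates past
$\bpsi(\eta)$, until they move away from it again.

\subsection{Preliminary results and lemmas}

For a large constant $L$, put
\[
\Omega=\{\zeta\in\mathbb{C}\setminus\{L\}:|\arg(\zeta-L)|<3\pi/4\},\qquad
\theta_n(\zeta)=\theta_*+\frac{\pi^2}{\beta(n+\zeta)^2}.
\]
The choice $\theta=\theta_n(\zeta)$ corresponds to $w=\pi/D$ with $D=n+\zeta$.
With $\bar\tau_k=D-\tau_k$, we then have
\begin{equation}\label{eq:out}
u_k=w\cot(w\bar\tau_k),\qquad Z_k=\bar\tau_k\sinc(w\bar\tau_k).
\end{equation}

\begin{lemma}\label{lem:gate}
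There are $L$ and $n_1$ such that the following holds for $n\ge n_1$,
$\zeta\in\Omega$, $|\zeta|\le n/10$ and $\theta=\theta_n(\zeta)$. Condition
\eqref{eq:hyp} holds up to $k=n$, and for $n/2\le k\le n$,
\begin{equation}\label{eq:boot}
|\bar\tau_k-(D-k)|\le\tfrac1{10}|D-k|,\qquad \chi_k\le C|D-k|^{-2}.
\end{equation}
Moreover, $|\Pi_n(\theta)|+|M_n(\theta)|\le Ce^{nR(\eta)}|\zeta|^{-\alpha}$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $L\ge2$. Let $n'=\lceil n/2\rceil$.
For large $n$ we have $n'|w|\le3\pi/4$. By Lemma \ref{lem:regular},
\eqref{eq:hyp} holds up to $n'$, the numbers $\cE_{n'}$ and $\cF_{n'}$ are
bounded, and $\Lambda_{n'}=\log n+O(1)$. So $\tau_{n'}-n'=O(\log n)$, and the
first inequality in \eqref{eq:boot} holds at $k=n'$.

For $n'\le l\le n$, the number $D-l=\zeta+(n-l)$ lies in $\Omega$ and satisfies
\[
|D-l|\ge L/\sqrt2,\qquad |D-l|\ge c\,(|\zeta|+n-l),\qquad |w(D-l)|\le2\pi/3 .
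\]
Suppose that the first inequality in \eqref{eq:boot} holds for $n'\le l\le k$.
For these $l$ we have $|w\bar\tau_l|\le3\pi/4$ and $|\arg\bar\tau_l|\le4\pi/5$. By
\eqref{eq:out}, $\chi_l\le C|D-l|^{-2}$. For large $L$ this gives \eqref{eq:hyp}
up to $k$. The sum of these $\chi_l$ is bounded, so $\cE_l$ and $\cF_l$ are
bounded for $n'\le l\le k+1$.

The difference $\Lambda_l-\Log\bar\tau_l-\log\sinc(w\bar\tau_l)$ lies in
$2\pi\ii\mathbb{Z}$ and has small increments when $L$ is large. It is therefore
constant for $n'\le l\le k$, and its value at $n'$ is bounded. Hence
$|\Lambda_{k+1}|\le\log|D-k|+C$. If $k<n$, it follows that
\[
|\bar\tau_{k+1}-(D-k-1)|=|\cE_{k+1}-b\Lambda_{k+1}|\le C+C\log|D-k|
\le\tfrac1{10}|D-k-1|
\]
for large $L$. This proves \eqref{eq:boot} by induction. Finally,
$|Z_n|\ge c|\zeta|$ by \eqref{eq:out}, and the last claim follows from
\eqref{eq:M}. \qed
\end{proof}

We will invert transforms in a linear variable. Put
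\begin{equation}\label{eq:mn}
a_n=\frac{\beta n^3}{2\pi^2},\qquad
m_n(z)=e^{-nR(\eta)}M_n\Big(\theta_*+\frac{\pi^2}{\beta n^2}-\frac z{a_n}\Big).
\end{equation}
In this parametrization $w^2=\pi^2(1-2z/n)/n^2$. For $|z|\le n/20$, the argument
of $M_n$ equals $\theta_n(\zeta)$ with
\begin{equation}\label{eq:zeta}
\zeta=n\big((1-2z/n)^{-1/2}-1\big),\qquad |\zeta-z|\le2|z|^2/n .
\end{equation}

\begin{lemma}\label{lem:limit}
The functions $m_n$ converge locally uniformly on $\Omega$. For $\re z>L+1$, the
limit has the form
\[
m(z)=\int_0^\infty e^{-zv}f(v)\,dv,
\]
where $f$ is continuous and strictly positive on $(0,\infty)$.
\end{lemma}

\begin{proof}
\emph{Step 1: convergence of the last iterate.} Let $\zeta>L$ be real and let
$\theta=\theta_n(\zeta)$, so that all quantities are real. Lemma
\ref{lem:regular} gives $\cE_{n'}\to\cE$. For fixed $j\ge1$, \eqref{eq:boot} then
gives $\cE_{n-j}=\cE+O(1/j)+o(1)$ as $n\to\infty$. By definition,
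\[
\bar\tau_{n-j}-b\log Z_{n-j}=\zeta+j-\cE_{n-j}.
\]
As $n\to\infty$ we have $w\to0$, while $\bar\tau_{n-j}/(\zeta+j)$ stays in
$[0.9,1.1]$. By \eqref{eq:out}, every limit point $\bar\tau$ of $\bar\tau_{n-j}$
satisfies $\bar\tau-b\log\bar\tau=\zeta+j-\cE+O(1/j)$. Thus
\begin{equation}\label{eq:phase}
\bar\tau=j+b\log j+\zeta-\cE+o(1)\qquad\text{as }j\to\infty,
\end{equation}
uniformly over the limit points. The corresponding limit point of $u_{n-j}$ is
$1/\bar\tau$. By \eqref{eq:slave}, any corresponding limit point of $\y_{n-j}$
equals $\bm Y(1/\bar\tau)+O(j^{-4})$. Here
\[
\bm Y(u)=\bpsi(s)-\beta^{-1}u^2\bom(s),\qquad u=u(s),
\]
is analytic, and $\bm Y'(0)=\bm\rho^*/(\beta\delta)$ is strictly positive.

Now let $\zeta'>\zeta$. By \eqref{eq:phase}, the values of $1/\bar\tau$ for
$\zeta$ exceed those for $\zeta'$ by $(\zeta'-\zeta+o(1))j^{-2}$. So for a large
fixed $j$, every limit point of $\y_{n-j}(\theta_n(\zeta))$ dominates every limit
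point of $\y_{n-j}(\theta_n(\zeta'))$. We apply the increasing map $H^j$, with
$\theta=\theta_*$, and obtain
\[
\limsup_n\y_n(\theta_n(\zeta'))\le\liminf_n\y_n(\theta_n(\zeta)).
\]
The functions $\y_n(\theta_n(\cdot))$ are analytic and uniformly bounded, and so
they are equicontinuous. Letting $\zeta'\downarrow\zeta$ shows that
$\y_n(\theta_n(\zeta))$ converges.

\emph{Step 2: convergence of the product.} Since
$\theta_n(\zeta)=\theta_{n-j}(\zeta+j)$, Step 1 shows that
$\y_{n-j}(\theta_n(\zeta))$ converges for every $j\ge0$. Then so do
$\Lambda_{n-j}=-\frac12\log\Delta_{n-j}$ and $\cF_{n-j}-\cF_{n-j-1}$. The latter
is $O((\zeta+j)^{-2})$ by \eqref{eq:boot}, and $\cF_{n'}\to\cF$. By dominated
convergence, $\cF_n$ converges.

So $e^{-nR(\eta)}\Pi_n$ and $\Phi(\y_n)$ have positive limits $m^{(1)}(\zeta)$ and
$m^{(2)}(\zeta)$ for real $\zeta>L$. By Lemma \ref{lem:gate} and Vitali's theorem,
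the convergence is locally uniform on $\Omega$. By \eqref{eq:zeta}, the same
limits hold in the variable $z$. Hence $m_n\to m=m^{(1)}m^{(2)}$.

\emph{Step 3: the density.} Both factors in \eqref{eq:product} are moment
generating functions. By the extended continuity theorem
\cite[Section XIII.1]{Feller}, $m^{(1)}$ and $m^{(2)}$ are Laplace transforms of
measures $\mu^{(1)}$ and $\mu^{(2)}$ on $[0,\infty)$. The functions $m$ and
$m^{(1)}$ are $O(|z|^{-\alpha})$ on $\Omega$. Define
\[
f(v)=\frac1{2\pi\ii}\int e^{zv}m(z)\,dz,
\]
integrating upwards along the rays $\arg(z-L-1)=\pm2\pi/3$. This function is real
analytic on $(0,\infty)$. By the theorems of Fubini and Cauchy, its Laplace
transform is $m$ for $\re z>L+1$. So $f$ is the density of
$\mu^{(1)}*\mu^{(2)}$. In the same way, $\mu^{(1)}$ has a real analytic density
$f_1\ge0$. As $f_1$ is not identically zero, its zeros are isolated.

\emph{Step 4: positivity.} For real $\zeta$, the limit of $u_n$ lies between
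$1/(1.1\zeta)$ and $1/(0.9\zeta)$. Both $\bm Y'(0)$ and the gradient of $\Phi$ are
strictly positive. Hence \eqref{eq:slave} gives
$m^{(2)}(\zeta)-m^{(2)}(\infty)\ge c/\zeta$ for large $\zeta$. This difference
would decay exponentially if $\mu^{(2)}$ vanished on an interval
$(0,\varepsilon)$. So $\mu^{(2)}$ charges every such interval. By continuity and
Fatou's lemma, for every $v>0$,
\[
f(v)\ge\int_{(0,v)}f_1(v-v')\,\mu^{(2)}(dv').
\]
The right-hand side is positive, because $f_1(v-v')>0$ for all small $v'>0$. \qed
\end{proof}

\subsection{The tail theorem above the threshold}

\begin{theorem}\label{thm:above}
Assume (A1) and (A2), and let $\rho_c<\rho<1$. There is $K_3\in(0,\infty)$ such
that
\[
\PP(W>x)\sim K_3\,x^{-5/6}\exp\big(-\theta_*x-\gamma x^{1/3}\big)
\quad\text{as }x\to\infty,\qquad\text{where}\quad
\gamma=3\Big(\frac{\pi^2\delta^2\kappa^2}{2\sigma^2}\Big)^{1/3}.
\]
\end{theorem}

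\begin{proof}
Put $z_0=L+3$ and $\bar\theta_n=\theta_*+\pi^2/(\beta n^2)-z_0/a_n$. We apply
Lemma \ref{lem:llt} to
\[
\mu_n(dy)=e^{-nR(\eta)}\,\frac y{a_n}\,e^{\bar\theta_ny}\,\PP(T_n\in dy),
\qquad\text{for which}\quad\varphi_n(t/a_n)=-m_n'(z_0-\ii t).
\]
The factor $y/a_n$ makes the transform integrable even when $\alpha\le1$.

\emph{Bounds on the transform.} Let $t_2\le|t|\le t_0a_n$, with $t_2$ large and
$t_0$ small, and let $|z-(z_0-\ii t)|\le|t|/10$. Then $|\re z|\le|t|/5$ and
$|\im z|\ge0.9|t|$. If $|z|\le n/20$, then \eqref{eq:zeta} gives $\zeta\in\Omega$
and $|\zeta|\le n/10$. So $|m_n(z)|\le C|t|^{-\alpha}$ by Lemma \ref{lem:gate}.

If $|z|>n/20$, then $|1-2z/n|\le22|z|/n$ and $|\im(1-2z/n)|\ge1.9|z|/n$. Hence
$|\im w^2|\ge|w|^2/12$, and so $|\im w|\ge|w|/24$. For large $n$ we also have
$|w|\le w_0$, and \eqref{eq:sector} gives
\[
|m_n(z)|\le Cn^{-\alpha}e^{-c\sqrt{|t|/n}}\le C|t|^{-\alpha}.
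\]
By Cauchy's estimate, and by Lemma \ref{lem:limit} for $|t|\le t_2$, we conclude
that
\[
|\varphi_n(t/a_n)|\le C(1+|t|)^{-1-\alpha}\qquad\text{for }|t|\le t_0a_n .
\]
For $t_0\le|t|\le t_1$, Lemma \ref{lem:away} and Cauchy's estimate for $m_n$ on
unit discs give $|\varphi_n(t)|\le Ce^{-cn}$. Finally, $\varphi_n(t/a_n)$
converges to the Fourier transform of $ve^{-z_0v}f(v)$. So Lemma \ref{lem:llt}
applies.

\emph{The individual terms.} Write $J_x(n)=\kappa n+\pi^2x/(\beta n^2)$. We have
\[
q_1^n\,\E[(T_n-x)^+]=\frac{e^{-\theta_*x-J_x(n)+z_0x/a_n}}{x}\;a_n
\int_{(x,\infty)}\frac xy\,(y-x)\,e^{-\bar\theta_n(y-x)}\mu_n(dy).
\]
By Lemma \ref{lem:llt}(a), there is $n_2\ge4z_0$ such that, for all $n\ge n_2$ and
$x>0$,
\begin{equation}\label{eq:upper}
q_1^n\,\E[(T_n-x)^+]\le\frac Cx\,e^{-\theta_*x-J_x(n)+z_0x/a_n}.
\end{equation}
By Lemma \ref{lem:llt}(b), if $n\to\infty$ and $x/a_n\to v\in(0,\infty)$, then
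\begin{equation}\label{eq:exact}
q_1^n\,\E[(T_n-x)^+]\sim\frac{vf(v)}{\theta_*^2\,x}\,e^{-\theta_*x-J_x(n)}.
\end{equation}

\emph{The sum.} Put $n_x=(2\pi^2x/(\beta\kappa))^{1/3}$ and $d=n/n_x$. Then
\[
J_x(n)=\kappa n_x\Big(d+\frac1{2d^2}\Big),\qquad
\frac x{a_n}=\frac\kappa{d^3}.
\]
The convex function $d+1/(2d^2)$ has minimum $3/2$ at $d=1$, and its second
derivative there is $3$. Note that $\frac32\kappa n_x=\gamma x^{1/3}$.

The terms with $n<n_2$ contribute $O(e^{-(\theta_*+c)x})$. For $n\ge n_2$, the
number $z_0x/a_n$ is at most half of $\pi^2x/(\beta n^2)$. By \eqref{eq:upper},
the terms with $n_2\le n\le n_x/10$ therefore contribute
$O(e^{-\theta_*x-25\kappa n_x})$. For $n>n_x/10$ the ratio $x/a_n$ is bounded.
Laplace's method, with \eqref{eq:upper} as the dominating bound and
\eqref{eq:exact} at $v=\kappa$, now gives
\[
U_\xi(x)\sim\frac{\kappa f(\kappa)}{\theta_*^2\,x}
\sqrt{\frac{2\pi n_x}{3\kappa}}\;e^{-\theta_*x-\gamma x^{1/3}}.
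\]
Here $f(\kappa)>0$ by Lemma \ref{lem:limit}, and $\sqrt{n_x}/x$ is a multiple of
$x^{-5/6}$. The theorem follows from \eqref{eq:transfer}. \qed
\end{proof}

\subsection{Discussion of results: connection with random order of service}

At the threshold, the power of $x$ depends on the whole system through $\alpha$.
Above the threshold it is always $-5/6$. The reason is that the main terms have
$x/a_n$ close to the constant $\kappa$. The density $f$, which depends on the
model, then enters only through the single number $f(\kappa)$.

There is also a formal check on $\gamma$. Take one station, no switch-over time
and exponential service times with mean one. Then $\theta_*=(1-\sqrt\rho)^2$,
$\sigma^2=2/\sqrt\rho$ and $\delta\kappa=(\nu_1-\eta)G_1/p_1$. If first
$G_1\downarrow0$ and then $\nu_1\to\infty$, customers are served one at a time in
random order, and $\gamma\to3(\pi/2)^{2/3}\rho^{1/6}$. After a change of time
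unit, these are the constants of \cite{Flatto}. We do not claim that these limits
can be interchanged with $x\to\infty$.

\section{Applications}

\subsection{Choice of the glue periods}

The rate $\theta_*$ depends only on the arrival rates and service times. It is the
decay rate of the busy period of the corresponding $M/G/1$ queue. By Theorems
\ref{thm:below}--\ref{thm:above}, no choice of glue periods gives a larger decay
rate. Station $i$ attains $\theta_*$ exactly when $\nu_iG_i\ge R(\eta)$. Since
$R(\eta)$ contains all glue periods, lengthening one of them makes this condition
harder to meet at the other stations.

\begin{corollary}
Assume (A1) and (A2), and suppose that
$R_S:=\sum_j\log\E[e^{\eta S_j}]\in(0,\infty)$. Glue periods for which the waiting
times at all stations have decay rate $\theta_*$ exist if and only if
$\eta\sum_j\nu_j^{-1}<1$. In that case, the componentwise smallest such choice is
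\[
G_i=\frac{R_S}{\nu_i\big(1-\eta\sum_j\nu_j^{-1}\big)},\qquad i=1,\dots,N.
\]
With this choice every station is exactly at its threshold, so every waiting time
tail is asymptotic to a multiple of $x^{-(1+\alpha)/2}e^{-\theta_*x}$.
\end{corollary}

\begin{proof}
If $G_i\ge R(\eta)/\nu_i$ for all $i$, then
\[
R(\eta)=R_S+\eta\sum_jG_j\ge R_S+R(\eta)\,\eta\sum_j\nu_j^{-1}.
\]
This forces $\eta\sum_j\nu_j^{-1}<1$ and
$R(\eta)\ge R_S/(1-\eta\sum_j\nu_j^{-1})$. So each $G_i$ is at least the stated
value. For the stated values, $\nu_iG_i=R(\eta)$ for all $i$, and Theorem
\ref{thm:window} applies with $h=0$. The exponent is the same for all stations,
because $\delta=\sum_i\rho_i^*q_i/p_i+\frac12(1+\sum_i(\rho_i^*)^2)$ does not
depend on the numbering. \qed
\end{proof}

\subsection{Numerical results}

We evaluate the thresholds for the five-station example of \cite{ADR}. The service
times are exponential with mean $1$, and the switch-over times are exponential
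with means $2,3,1,5,2$. The glue periods are $3,1,2,1,2$, and the retrial rates
are $5,1,3,2,1$. Then
\[
R(s)=9s-\log\big((1-s)(1-2s)^2(1-3s)(1-5s)\big),
\]
and \eqref{eq:threshold} becomes $\rho_c=(1-\eta_c)^2$. Solving
$R(\eta_c)=\nu_iG_i$ gives the following rounded values.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
Station $i$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$\nu_iG_i$ & 15 & 1 & 6 & 2 & 2\\
$\eta_c$ & 0.2000 & 0.0434 & 0.1827 & 0.0823 & 0.0823\\
$\rho_c$ & 0.640 & 0.915 & 0.668 & 0.842 & 0.842\\
\bottomrule
\end{tabular}
\end{center}
Different regimes can thus coexist in one system. At $\rho=0.9$, the tail at
station $2$ is asymptotically exponential, with a rate below $\theta_*$. The tails
at the other four stations have the form given in Theorem \ref{thm:above}.

\end{document}
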